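# On the cost of the exterior chamber in planar clusters and the minimality of honeycomb bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caroccia, DeMason and Maggi bounded the exterior perimeter of a low-energy cluster of $N$ unit areas by its perimeter excess over the honeycomb value $12^{1/4}N$. We ask for the exact cost of the exterior chamber and find two sharp constants. Each unit length of its boundary, voids included, costs at least $1-1/\sqrt3$. Each unit of distance spanned by a free surface around a flat cylinder costs at least $\pi/6$, with equality only for bands of regular hexagons bordered by capped pentagons. As a consequence we classify isoperimetric clusters with arbitrarily many chambers in arbitrarily wide cylinders, and prove that the capped half-plane honeycomb is minimizing in the plane.

## 1. Introduction

### 1.1. Overview

Hales' theorem [Hal01] determines the bulk energy of a planar foam exactly. The known estimates on the part of a foam that faces the outside [HM04, CDM25] have the correct order, but no configuration is known to saturate them. This leads to our question: *what is the exact cost of the exterior chamber, and which structures pay no more than that?*

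The answer depends on what is being measured. The cheapest way to create exterior *perimeter* is to open small triangular voids at the vertices of a honeycomb. The cheapest way for a free surface to span a given *distance* is a straight row of pentagons with circular caps. The second statement is an exact inequality with explicit equality cases, and so it identifies minimizers.

### 1.2. Low-energy clusters and their exterior chamber

An **$N$-cluster** $\mathcal E$ consists of disjoint bounded open sets $\mathcal E(1),\dots,\mathcal E(N)$ with Lipschitz boundaries, called chambers. They need not be connected. The **exterior chamber** $\mathcal E(0)$ is the complement of their closures. We write $\partial\mathcal E=\bigcup_h\partial\mathcal E(h)$ and $P(\mathcal E)=\mathcal H^1(\partial\mathcal E)$. All chambers in this paper have unit area.

A cluster is **isoperimetric** if it minimizes $P$ for given $N$. It is **regular** if $\partial\mathcal E$ is a finite union of Lipschitz arcs and Jordan curves, disjoint except that the ends of the arcs meet in threes. In the plane and in compact surfaces, isoperimetric clusters exist and are regular [Mor94].

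Set $p=12^{1/4}$. Hales proved that $P(\mathcal E)>pN$ in the plane. Caroccia, DeMason and Maggi [CDM25] study **low-energy clusters**, defined by
$$P(\mathcal E)\le pN+M\sqrt N. \tag{1.1}$$
They work in a class $\mathcal C(N,M)$ of regular clusters with connected boundary, subject to a lower bound on the areas of components with at most six edges. Among their conclusions is
$$P_{\rm ext}(\mathcal E)\le C_0M\sqrt N, \tag{1.2}$$
where $P_{\rm ext}$ is the perimeter of the unbounded component of $\mathcal E(0)$.

For isoperimetric clusters, the proof of [HM04, Theorem 2.1] gives
$$P(\mathcal E)-pN\ge\Big(\frac12-\frac{p}{4\sqrt\pi}\Big)P_{\rm ext}(\mathcal E),$$
with a constant close to $0.237$. In the same proof Heppes and Morgan construct clusters with perimeter at most $pN+(\pi p/3)\sqrt N+3$, by rounding the outer cells of a hexagonal patch. Their rounded cells are the pentagons used below.

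### 1.3. Main results

For $w\ge1/2$, let
$$P_w(\mathcal E)=P(\mathcal E)-(1-w)P(\mathcal E(0))$$
be the perimeter in which exterior interfaces have tension $w$. Let $H$ be the regular hexagon with center $0$, inradius $1$ and two vertical sides, so that $|H|=2\sqrt3=p^2$. Writing $B_R$ for the disk of radius $R$ about $0$, set
$$q(w)=|H\cap B_{2w}|^{1/2}.$$
Thus $q(w)=p$ for $w\ge1/\sqrt3$, and $q(w)<p$ otherwise.

**Theorem 1.1 (The cost of exterior perimeter).** *There is $w_0<1/\sqrt3$ such that, for every $w\ge w_0$ and every regular planar $N$-cluster,*
$$P_w(\mathcal E)\ge q(w)N. \tag{1.3}$$
*The constant $q(w)$ is optimal. In particular,*
$$P(\mathcal E)\ge pN+\Big(1-\frac1{\sqrt3}\Big)P(\mathcal E(0)), \tag{1.4}$$
*and $1-1/\sqrt3$ cannot be increased, even if one considers only sequences of clusters satisfying (1.1) with a fixed $M$.*

**Remark 1.2.** (i) It follows that (1.2) holds with $C_0=(3+\sqrt3)/2$, with the voids counted on the left, and with no assumption on connectedness or on small components. Optimality is claimed only when voids are counted.

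(ii) The functional $P_w$ is studied as $w\to1/2$ in [DN18]. Periodic arrays of the shapes $H\cap B_{2w}$ are the ordered foams with finite contact angle of [CKWH18]. Theorem 1.1 proves their global optimality on an interval of tensions, and shows that the honeycomb theorem survives exactly down to $w=1/\sqrt3$. We do not know whether (1.3) holds for $1/2<w<w_0$.

To describe the optimal free surface, set
$$\Lambda=\frac\pi3,\qquad \zeta=\sqrt3-\Lambda,\qquad d=\frac2p,\qquad K_e=B_2-\Lambda e\quad(|e|=1).$$
Let $e_\pm=(0,\pm1)$. The **barrel**
$$S=\big((-1,1)\times\mathbb R\big)\cap K_{e_+}\cap K_{e_-}$$
has corners $(\pm1,\pm\zeta)$, two vertical sides, and two circular sides of length $2\pi/3$. Its area is $4\zeta+2(2\pi/3-\sqrt3)=p^2$. The **capped pentagon** $V_+$ consists of the upper half of $S$ and the lower half of $H$, and $V_-=-V_+$. The **model cells** are the translates of $H/p$, $S/p$ and $V_\pm/p$. They have area $1$ and width $d$.

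Let $\mathbb Y_D=(\mathbb R/D\mathbb Z)\times\mathbb R$. If $D=Id$ with $I\in\mathbb N$, the **honeycomb band** $\mathcal B_{I,J}$ has $J$ closed rows of $I$ model cells. For $J=1$ these are barrels. For $J\ge2$ there are $J-2$ rows of hexagons between two rows of pentagons, with the caps facing outwards.

Counting shared sides by half, a hexagon contributes $p$ to the perimeter, a pentagon $p+\pi d/6$, and a barrel $p+\pi d/3$. Hence
$$P(\mathcal B_{I,J})=pIJ+\frac\pi3D.$$

**Theorem 1.3 (The cost of a free surface).** *Let $D\ge4.2$. If $\mathcal E$ is a regular $N$-cluster in $\mathbb Y_D$ whose boundary separates the two ends of the cylinder, then*
$$P(\mathcal E)\ge pN+\frac\pi3D. \tag{1.5}$$
*Equality holds if and only if $\mathcal E$ is a honeycomb band.*

**Theorem 1.4 (Isoperimetric clusters in cylinders).** *Let $I\ge4$ and $J\ge4I/7$ be integers. Up to translation and relabeling, $\mathcal B_{I,J}$ is the unique isoperimetric $IJ$-cluster in $\mathbb Y_{Id}$.*

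**Remark 1.5.** Theorem 1.4 places no topological restriction on competitors. For these data it confirms the cylindrical versions of the connectedness and honeycomb conjectures (CC) and (HC) of [CDM25]. Two chambers in a cylinder were treated in [CHL+04, Corollary 6.3].

Some lower bound on $J/I$ is necessary. If $J/I$ stays below a constant smaller than $1/3$ and $I$ is large, the Heppes–Morgan clusters fit in the cylinder and beat the band.

**Corollary 1.6 (Planar consequences).**

(i) *Let $\mathcal B_\infty$ be a half-plane of model hexagons topped by a row of capped pentagons. Every compactly supported modification of $\mathcal B_\infty$ that preserves the areas of the chambers, other than a relabeling, strictly increases perimeter.*

(ii) *If $\mathcal E$ is a regular planar $N$-cluster and $\partial\mathcal E$ is connected with diameter $D\ge4.2$, then (1.5) holds, and $\pi/3$ is optimal. In particular, clusters in $\mathcal C(N,M)$ have diameter at most $\max\{4.2,(3/\pi)M\sqrt N\}$.*

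The half-plane in (i) is one of the infinite minimizers conjectured in [HM04, Conjecture 3.1].

### 1.4. Two cell inequalities and strategy of proof

We follow the scheme of Fejes Tóth [FT43] and Hales [Hal01]: prove an inequality for one cell, with correction terms that disappear on summation. The correction by secant areas, the merging of cells, and the reflection of edges across chords are Hales' ideas. His hexagonal inequality and its refinement in [CDM25] treat all edges alike. We need inequalities that distinguish the edges facing the exterior, and we prove them without using his.

For an oriented curve, $\nu$ is the unit tangent rotated clockwise by $\pi/2$. Closed curves have a signed area. The **secant area** of an arc is the signed area of the arc closed by its chord.

A **short cell** is a bounded connected open set $C\subset\mathbb R^2$ such that:

- its boundary consists of finitely many disjoint Lipschitz Jordan curves, oriented so that $\nu$ points outwards;
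- these curves are divided into finitely many **inner** and **outer** edges, and no two outer edges are consecutive;
- every inner edge has distinct endpoints and length at most $p\min\{1,|C|\}$.

Let $k$ be the number of inner edges, $L_{\rm in}$ their total length, and $X$ the sum of their secant areas. Let $L_{\rm out}$ be the total length of the outer edges.

**Theorem 1.7 (First cell inequality).** *Let $a_0=0.053$. There is $w_0\in(1/2,1/\sqrt3)$ such that, for $w_0\le w\le1/\sqrt3$, $q=q(w)$, and every short cell with $|C|\ge1/10$,*
$$L_{\rm in}+2wL_{\rm out}+qX\ge2q\min\{1,|C|\}+a_0(6-k). \tag{1.6}$$

For the second inequality, assume that no outer edge is a closed curve. There are then $m\le k$ outer edges $\gamma_j$. Give each a direction $e_j\in\{e_+,e_-\}$, and set
$$G=\sum_{j=1}^m\int_{\gamma_j}(2-\Lambda\,\nu\cdot e_j),\qquad n=k+2m+6b,$$
where $b$ is the number of holes of $C$. If $b=0$ we say that $C$ has **type** $(k,m)$.

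A **spoke** is an inner edge with exactly one endpoint on an outer edge. Let $s$ be the number of spokes. A cell of type $(4,1)$ has two. The **tilt** of either is
$$\angle(\nu,e_1)-\frac\pi2,\quad\text{truncated to }[-0.09,\,0.09],$$
where $\nu$ is the normal of its chord and $\angle\in[0,\pi]$. The tilt is odd in $\nu$.

With $a_1=0.086$, $\varepsilon=0.0033$ and $\mu=(\zeta^2-1/3)/2=0.06784\ldots$, define
$$t(C)=\begin{cases}(\mu/p)\cdot(\text{sum of the two tilts})&\text{if $C$ has type }(4,1),\\ a_1(6-n)+\varepsilon s&\text{otherwise.}\end{cases} \tag{1.7}$$

**Theorem 1.8 (Second cell inequality).** *Let $C$ be a short cell as above, with $|C|\ge1/10$ if $t(C)>0$. Then*
$$L_{\rm in}+G+pX\ge2p\min\{1,|C|\}+t(C). \tag{1.8}$$
*If equality holds, then $C$ is a model cell, its inner edges are its straight sides, and each $\gamma_j$ is a cap facing $e_j$.*

The tilt term is needed because the capped pentagon is not stationary under rotation of its spokes. This term cancels between neighboring pentagons.

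Both inequalities are proved by replacing inner edges with chords and applying the Wulff inequality, with a Wulff shape adapted to the cell. An elementary estimate (Lemma 4.1) then accounts for the curvature of the edges.

### 1.5. Organization of the paper

Section 2 deduces the main results from the cell inequalities. Section 3 estimates the areas of the relevant Wulff shapes. Sections 4 and 5 prove Theorems 1.7 and 1.8.

## 2. From the cell inequalities to the main theorems

A **network** $\Gamma$, in the plane or a cylinder, is a finite union of Lipschitz arcs and Jordan curves (**loops**), disjoint except that the ends of the arcs meet in threes. Some bounded faces are designated as **cells**, and the other faces are **exterior**. We require each edge to separate two different faces, at least one of them a cell. An edge is inner if both are cells, and outer otherwise.

Three different faces meet at each vertex, and at most one is exterior. Hence face boundaries are disjoint unions of Jordan curves, and no two outer edges of a cell are consecutive. Put
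$$\mathcal N(\Gamma)=\sum_{\text{cells}}\min\{1,|C|\}.$$
A regular $N$-cluster defines a network with $\mathcal N=N$, whose cells are the components of the chambers. Whenever we erase edges, we also suppress vertices of degree two.

For $0<q\le p$ we use the following move.

**(M)** If an inner edge between $C$ and $C'$ is longer than $q\min\{1,|C|,|C'|\}$, erase all edges between $C$ and $C'$.

This lowers $\mathcal N$ by at most $\min\{1,|C|,|C'|\}$.

If (M) is unavailable, there are no inner loops. Indeed, a contractible loop with the cell $C$ on its inside has length at least $2\sqrt{\pi|C|}>p\min\{1,|C|\}$. A noncontractible loop in our cylinders has length at least $D>p$.

The two secant areas of an inner edge are opposite (in a cylinder they are computed on a lift). We compactify the ambient surface to a sphere, and let $v(F)$ be the number of vertices of a face $F$. Together with Euler's formula, this gives
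$$\sum_{\text{cells}}X(C)=0,\qquad \sum_{\text{faces}}\big(6\chi(F)-v(F)\big)=12. \tag{2.1}$$
Moreover, the sum of $v(F)$ over exterior faces equals the number of outer edges that are not loops.

**Proof of Theorem 1.1.** Since $P_w$ increases with $w$, it suffices to prove (1.3) for $w_0\le w\le1/\sqrt3$. We show that every planar network satisfies
$$\mathcal H^1(\text{inner edges})+w\,\mathcal H^1(\text{outer edges})-q\,\mathcal N\ge0. \tag{2.2}$$

*Step one: reduction.* Neither (M) nor the following two moves increases the left side of (2.2).

- If $|C|<1/10$, declare $C$ exterior and erase its outer edges. The weighted length drops by at least $0.4\,P(C)\ge0.8\sqrt{\pi|C|}>p|C|$.
- If a bounded exterior face is a disk with at most two edges, attach it to the cell across its longest edge. The other edge, if present, becomes inner. The weighted length does not increase because $w\ge1/2$.

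Each move lowers the number of faces plus the number of cells. So we may assume that no move is available and that $\Gamma$ is nonempty. All cells are then short and have area at least $1/10$.

*Step two: summation.* By (2.1),
$$\sum_{\text{cells}}(6-k)\ge12+\sum_{F\text{ exterior}}\big(2v(F)-6\chi(F)\big)\ge6,$$
since only the unbounded face can contribute a negative term. Summing (1.6) proves (2.2).

*Step three: optimality.* For $w>1/2$, place copies of $(H\cap B_{2w})/q$ at the points of the triangular lattice with spacing $2/q$. A roughly round patch of $N$ copies has $P_w=qN+O(\sqrt N)$. Thus $q$ is optimal.

If $w<1/\sqrt3$, take such a patch with $\lfloor K\sqrt N\rfloor$ chambers, and arrange the remaining chambers in a separate honeycomb patch. For a large fixed $K$ and all large $N$, this cluster satisfies (1.1) with a fixed $M$, and has $P_w<pN$ because $q<p$. So (1.4) fails with the constant $1-w$. ∎

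**Proof of Theorem 1.3.** Let $\Gamma$ be a network that separates the ends of $\mathbb Y_D$, with every bounded face regarded as a cell. We prove
$$\mathcal H^1(\Gamma)-p\,\mathcal N(\Gamma)\ge\Lambda D, \tag{2.3}$$
with equality only for bands. This suffices, since a cluster gives such a network with $\mathcal N\ge N$.

*Step one: reduction.* Apply (M) with $q=p$, together with the following moves.

- If an unbounded face has a contractible boundary curve, erase that curve and everything inside it.
- If a cell $C$ is a disk with exactly one outer edge, and that edge is longer than $p|C|$, erase the edge.

Each move lowers the number of faces and keeps the two ends separated. Each also strictly lowers the left side of (2.3). For the first listed move this follows from (2.2), because the erased part lifts to a planar network. So we may assume that no move is available. In the equality case, none was available to begin with.

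Each unbounded face is now bounded by one noncontractible curve. Assign $e_+$ to the edges of the upper curve and $e_-$ to those of the lower one. Define $G$, $n$ and $t$ for every cell as in Section 1.4, with loops counted in $G$ but not in $m$. The integral of $\nu\cdot e_\pm$ over the corresponding curve is $D$. With (2.1), this gives
$$\sum_C(L_{\rm in}+G+pX)=2\mathcal H^1(\Gamma)-2\Lambda D,\qquad \sum_C(6-n)=0. \tag{2.4}$$

*Step two: every cell satisfies (1.8).* A cell with contractible boundary curves lifts to a short cell. We check the area hypothesis.

We have $s\le2m\le2n/3$, and $s=0$ for types $(6,0)$ and $(2,2)$. Hence $t(C)>0$ forces $n\le5$ or type $(4,1)$. Such a cell is a disk with $m\le1$ and at most five edges, each no longer than $p|C|$. So $2\sqrt{\pi|C|}\le5p|C|$, which gives $|C|\ge1/10$.

Any other cell has two noncontractible boundary curves. Then $n\ge6+k$ and $s\le k$, so $t(C)\le0$. Dido's inequality (3.2) gives $p|X|\le p^2L_{\rm in}/(2\pi)$. Since $G\ge(2-\Lambda)L_{\rm out}$,
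$$L_{\rm in}+G+pX\ge\Big(1-\frac{p^2}{2\pi}\Big)2D>3.76>2p.$$
So (1.8) holds strictly for this cell.

*Step three: summation.* A spoke is a spoke of both adjacent cells. If both have type $(4,1)$, its two tilts cancel. Otherwise its total contribution to (1.7) is at least $\varepsilon-0.09\mu/p>0$. By (2.4), $\sum_Ct(C)\ge0$, and summing (1.8) proves (2.3).

*Step four: equality.* If equality holds, every cell is a model cell. The vertical sides of hexagons, pentagons and barrels have three different lengths, and pentagons sharing a vertical side have their caps at the same end of it. The cells therefore form closed horizontal rows of translates of one model, and $D\in d\mathbb N$.

If the top row consists of barrels, it is the whole network. Otherwise it consists of pentagons. Its lower zigzag determines the position of the next row, which consists of hexagons or of downward pentagons. Continuing downwards, we obtain a band. ∎

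**Proof of Theorem 1.4.** Let $N=IJ$ and $D=Id>4.2$.

First let $\mathcal E$ be regular. If $\partial\mathcal E$ separates the ends, Theorem 1.3 applies. Otherwise $\mathcal E$ lies in finitely many disjoint closed topological disks and lifts to a planar cluster. By (1.4) and the isoperimetric inequality,
$$P(\mathcal E)-pN\ge\Big(1-\frac1{\sqrt3}\Big)2\sqrt{\pi IJ}>1.13\,I>\frac\pi3Id.$$
Thus the band is the unique minimizer among regular clusters.

Now let $\mathcal E$ be any cluster with $P(\mathcal E)\le P(\mathcal B_{I,J})$. Place both clusters in a rectangular flat torus of width $D$ and large height, greater than $P(\mathcal B_{I,J})+N/D$. An isoperimetric cluster in this torus exists and is regular. By the choice of height, some horizontal circle lies in its exterior chamber. Cutting along that circle shows that its perimeter is at least $P(\mathcal B_{I,J})$.

So $\mathcal E$ is itself isoperimetric in the torus. It is therefore regular, and hence a band. ∎

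**Proof of Corollary 1.6.** (i) A compactly supported modification of $\mathcal B_\infty$ can be transplanted to $\mathcal B_{I,I}$ for large $I$, with the same change in perimeter. Apply Theorem 1.4.

(ii) As in [Hal01, Lemma 3.1], wrap the cluster around $\mathbb Y_D$ along a diameter, so that it touches itself at exactly one point. Replace the part within distance $r$ of that point by a new circular cell. For almost every small $r$, this gives a network separating the ends, with length at most $P(\mathcal E)+2\pi r$ and $\mathcal N\ge N-\pi r^2$. Apply (2.3) and let $r\to0$.

A straight row of barrels has $D=dN+O(1)$ and $P=pN+\Lambda dN+O(1)$, which proves optimality. ∎

## 3. The cap and lune functions

Let $W$ be a bounded convex neighborhood of $0$, with support function $h_W$. The Wulff inequality states that
$$\int_{\partial^*F}h_W(\nu)\ge2\sqrt{|W||F|}$$
for sets $F$ of finite perimeter and positive finite area. Equality holds only for translated dilates of $W$; see [Mag12, Chapter 20] and [FM91].

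It extends to any finite family $\gamma$ of closed Lipschitz curves, injective or not, with total signed area $A$:
$$\Big(\int_\gamma h_W(\nu)\Big)^2\ge4|W|A. \tag{3.1}$$
Indeed, the winding number $\omega$ of $\gamma$ is a $BV$ function with integral $A$, and $-D\omega$ is the push-forward of $\nu\,ds$. Sublinearity of $h_W$ and the coarea formula give
$$\int_\gamma h_W(\nu)\ge\sum_{j\ge1}2\sqrt{|W|\,|\{\omega\ge j\}|}\ge2\sqrt{|W|A^+}.$$

Apply (3.1), with $W=B_1$, to an arc joined to its reflection across the chord. This yields Dido's inequality for any arc of length $L$ and secant area $x$:
$$L^2\ge2\pi|x|. \tag{3.2}$$

For $1\le R\le\sqrt2$ and $|e|=1$, define
$$\operatorname{cap}(R)=|B_R\cap\{z\cdot e>1\}|,\qquad \operatorname{lune}(R)=|B_R\setminus K_e|.$$
Explicitly,
$$\operatorname{cap}(R)=R^2\arccos\frac1R-\sqrt{R^2-1},\qquad \operatorname{lune}(R)=R^2\beta-4\alpha+2\Lambda\sin\alpha,$$
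where
$$\alpha=\arccos\frac{4+\Lambda^2-R^2}{4\Lambda},\qquad \beta=\arccos\frac{4-\Lambda^2-R^2}{2\Lambda R}.$$
The lune subtends the angle $2\beta$ at the origin. We use $p=1.861209\ldots$ and the following values, which have errors below $10^{-5}$.

| $R^2$ | $1$ | $13/10$ | $4/3$ | $3/2$ | $2$ |
|---|---|---|---|---|---|
| cap | 0 | 0.10370 | 0.12078 | 0.21611 | 0.57080 |
| lune | 0.02668 | 0.22519 | 0.25351 | 0.40860 | 0.97684 |

A **figure of type $(k,m)$** is a closed Lipschitz curve, not necessarily injective, made of $k$ segments and $m$ arcs $\gamma_j$. Each arc carries an arbitrary unit vector $e_j$. The **energy** $E_0$ of the figure is the length of its segments plus $\sum_j\int_{\gamma_j}(2-\Lambda\nu\cdot e_j)$. Set
$$T_R(k,m)=\pi R^2-k\operatorname{cap}(R)-m\operatorname{lune}(R).$$

**Lemma 3.1.** *If $T_R(k,m)>0$, every figure of type $(k,m)$ and signed area $A$ satisfies $E_0^2\ge4T_R(k,m)A$.*

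*Proof.* Let $\nu_i$ be the normals of the segments, and take
$$W=B_R\cap\bigcap_i\{z\cdot\nu_i\le1\}\cap\bigcap_jK_{e_j}.$$
Since $h_{K_e}(\nu)=2-\Lambda\nu\cdot e$, we have $E_0\ge\int h_W(\nu)$. The set $W$ is obtained from $B_R$ by removing $k$ caps and $m$ lunes. So $|W|\ge T_R(k,m)$, with equality only if these do not overlap. Apply (3.1). ∎

Estimating an area by removing caps from a disk is a classical device; see [FT64].

The hexagon and the barrel are themselves disks with nonoverlapping caps and lunes removed. Hence
$$T_R(6,0)=p^2\ \text{ for }R^2=\tfrac43,\qquad T_R(2,2)=p^2\ \text{ for }R^2=1+\zeta^2. \tag{3.3}$$
Taking $R^2=3/2$ also gives
$$E_0^2\ge14A\qquad\text{whenever }k+2m\le5. \tag{3.4}$$

## 4. Proof of the cell inequalities, part one

We begin with estimates common to both theorems. For Theorem 1.7, put $E=L_{\rm in}+2wL_{\rm out}$. For Theorem 1.8, put $E=L_{\rm in}+G$ and $q=p$. In both cases set
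$$u=E+qX.$$
Let $E_0$ be the value of $E$ after the inner edges are replaced by their chords. The straightened boundary has signed area $|C|-X$.

**Reduction to $|C|\ge1$.** Both theorems assert that $u\ge2q\min\{1,|C|\}+t$, where $t\le0.35$ is invariant under dilation. Suppose that $|C|=r^2<1$. The cell $C/r$ is short, and its energy satisfies $\tilde E\ge(2-\Lambda)2\sqrt\pi>3$. If the assertion holds for $C/r$, then
$$u-2qr^2=r^2(\tilde u-2q)+r(1-r)\tilde E\ge r^2t+3r(1-r)>t.$$
The last inequality is equivalent to $3r>(1+r)t$, which holds if $t\le0$ or $r\ge0.3$. From now on we assume $|C|\ge1$.

**Lemma 4.1.** *If all inner edges have length at most $L_*$, then*
$$E^2\ge E_0^2+\frac{12X^2}{L_*^2}. \tag{4.1}$$
*In particular, since $p^4=12$, every short cell satisfies $E^2\ge E_0^2+p^2X^2$.*

*Proof.* Consider an edge with length $L$, chord length $\ell$ and secant area $x$. Parametrize it by arclength as $(\xi,\eta)$, with the chord on the first axis. Then
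$$|x|=\Big|\int_0^L\big(\xi-\xi(L/2)\big)\eta'\Big|.$$
Moreover,
$$\int_0^L\big(\xi-\xi(L/2)\big)^2\le\frac{L^3}{12},\qquad \int_0^L(\eta')^2=L-\int_0^L(\xi')^2\le L-\frac{\ell^2}L.$$
By Cauchy–Schwarz, $12x^2\le L^2(L^2-\ell^2)$. Thus $L$ is at least the norm of the vector $(\ell,\sqrt{12}\,x/L_*)$. Add these vectors over the inner edges, add $(E-L_{\rm in},0)$, and use the triangle inequality. ∎

**Lemma 4.2.** *Set $c_*=2\sqrt\pi$ for Theorem 1.7, and $c_*=\max\{2\sqrt\pi-0.016m,\ 3.37\}$ for Theorem 1.8. Then*
$$u\ge\begin{cases}c_*+qX&\text{if }X\ge0,\\ c_*+\min\{1.2|X|,\ 0.23\}&\text{if }X\le0.\end{cases} \tag{4.2}$$

*Proof.* In the first setting take $W=B_1$. In the second take $W=B_1\cap\bigcap_jK_{e_j}$. This set contains $B_{2-\Lambda}$ and has area at least $\pi-0.027m$, so
$$2\sqrt{|W|}\ge3.37,\qquad 2\sqrt\pi-2\sqrt{|W|}\le\frac{4\cdot0.027\,m}{2\sqrt\pi+3.37}\le0.016m.$$
In either setting, (3.1) gives $E\ge c_*$. This settles the case $X\ge0$.

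Let $y=-X\ge0$. Reflecting all inner edges across their chords preserves $E$ and changes the area to $|C|+2y$. So $E\ge c_*\sqrt{1+2y}$, and
$$u-c_*\ge3.37\big(\sqrt{1+2y}-1\big)-py.$$
The right side is concave. It vanishes at $0$, exceeds $0.24$ at $0.2$, and exceeds $0.23$ at $2.5$. This proves (4.2) for $y\le2.5$.

Finally, (3.2) gives $y\le pL_{\rm in}/(2\pi)$. For $y\ge2.5$ we get $u\ge(2\pi/p-p)y>3.78>c_*+0.23$. ∎

**Proof of Theorem 1.7.** For $1\le R\le2w$, apply (3.1) to the straightened boundary with $W=B_R\cap\bigcap_i\{z\cdot\nu_i\le1\}$. This set has area at least $\pi R^2-k\operatorname{cap}(R)$.

For $k\le6$ choose $R=2w$, which gives the bound $q^2+(6-k)\operatorname{cap}(2w)$. For $7\le k\le9$ choose $R=1/\cos(\pi/k)$, which is admissible for $w$ near $1/\sqrt3$ and gives $k\tan(\pi/k)$. By Lemma 4.1 and $q\le p$,
$$E^2\ge4(q^2+\kappa)(1-X)+q^2X^2, \tag{4.3}$$
where
$$\kappa=\begin{cases}(6-k)\operatorname{cap}(2w)&\text{if }k\le6,\\ -0.0931\,(k-6)&\text{if }7\le k\le9.\end{cases}$$

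If $k=6$, the right side of (4.3) equals $q^2(2-X)^2$. Hence $u\ge2q$, as required.

For $k\ne6$ we give the computation at $w=1/\sqrt3$. It uses finitely many strict inequalities between continuous functions of $w$, none depending on the cell. It therefore remains valid on some interval $[w_0,1/\sqrt3]$.

Put $t=a_0(6-k)$ and suppose that $u\le2q+t$. For $k\le9$, squaring $E\le2q+t-qX$ and using (4.3) gives
$$X(4\kappa-2qt)\ge4\kappa-4qt-t^2. \tag{4.4}$$
Each value of $k$ leads to a contradiction.

- If $k=0$, then $X=0$ and $u\ge4w\sqrt\pi>4.09>2p+6a_0$.
- If $1\le k\le5$, then (4.4) gives
$$X\ge\frac{4\operatorname{cap}(2w)-4pa_0-5a_0^2}{4\operatorname{cap}(2w)-2pa_0}>0.26.$$
By (4.2), $u>4.02>2p+5a_0$.
- If $k=6+j$ with $1\le j\le3$, then (4.4) gives
$$-X\ge\frac{4pa_0-0.3724-ja_0^2}{0.3724-2pa_0}.$$
This exceeds $0.11$ for $j=1$ and $0.07$ for $j=2,3$. By (4.2), $u>3.676>2p-a_0$ in the first case, and $u>3.628>2p-2a_0$ in the second.
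- If $k\ge10$, then (4.2) gives $u\ge2\sqrt\pi>2p-4a_0$. ∎

## 5. Proof of the cell inequalities, part two

We now work in the setting of Theorem 1.8, still with $|C|\ge1$. Note that $c_*\ge3.51$ when $m\le2$. The first lemma transfers a bound on the straightened cell to the cell itself, with a quadratic loss.

**Lemma 5.1.** *Let $C$ have no holes and $m\le2$. Suppose that $E_0^2\ge c^2(|C|-X)$, where $c=2p+\delta$ and $-0.14\le\delta\le0.1$. Then*
$$u\ge2p+\delta-\frac{\delta^2}3.$$
*Equality implies that $\delta=0$, $|C|=1$, and all inner edges are straight.*

*Proof.* Put $\eta=\delta^2/3$ and suppose that $u\le c-\eta$. Squaring $E\le c-\eta-pX$ and using (4.1), we obtain
$$\Big(\frac{12}{L_*^2}-p^2\Big)X^2-\delta\Big(c+\frac{2p\delta}3\Big)X+\eta(2c-\eta)\le0. \tag{5.1}$$
Taking $L_*=p$ shows that $\delta X\ge0$. In particular, $u\le2p$ if $X<0$. Now (4.2) gives $|X|<1/5$.

Let $L$ be the length of an inner edge. Removing its chord from the straightened boundary leaves an arc with secant area $|C|-X\ge1-X$. Its energy density is at least $2-\Lambda$. By (3.2),
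$$L\le E-(2-\Lambda)\sqrt{2\pi(1-X)}\le u-pX-2.388\sqrt{1-X}.$$
For fixed $u$, the last expression decreases in $X$ on $[-1/5,1/5]$. It is below $1.44$ if $X\ge0$, and below $1.48$ if $X<0$.

We may therefore take $L_*=3/2$ in (5.1). The leading coefficient then exceeds $1.86$, and the discriminant is at most
$$\delta^2\Big(3.95^2-\frac{4\cdot1.86\cdot7}3\Big)\le-\delta^2.$$
This forces $\delta=X=0$. Finally, $2p\ge E\ge E_0\ge2p\sqrt{|C|}$ gives $u=2p$ and the remaining claims. ∎

The next lemma is the sharp estimate for the capped pentagon. Unlike Lemma 3.1, it depends on the order of the edges.

**Lemma 5.2.** *Consider a figure of type $(4,1)$ with signed area $A$. It consists of an arc with direction $e$ and chord vector $v_0\ne0$, followed by segments $v_1,\dots,v_4\ne0$. Let $\theta_1,\theta_4$ be the tilts of $v_1,v_4$ relative to $e$, and set*
$$f=\mu(\theta_1+\theta_4)+\frac{\theta_1^2+\theta_4^2}{100}.$$
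*Then $E_0^2\ge4(p^2+f)A$. If equality holds, $\theta_1=\theta_4=0$, and the figure is a Jordan curve, then it bounds a translated dilate of the capped pentagon facing $e$, and the arc is the cap.*

*Proof.* Let $\Pi$ be the polygon with sides $v_0,\dots,v_4$, and write $\ell_i$ and $\nu_i$ for their lengths and normals. Since $4(p^2+f)<14$, we are done, with strict inequality, whenever $E_0^2\ge14A$.

*Step one: $\Pi$ is not a positively oriented, strictly convex pentagon.* The arc has energy $2L-\Lambda\ell_0\,\nu_0\cdot e$, where $L$ is its length. To prove $E_0^2\ge14A$ we may therefore assume $e=\nu_0$. Let $g$ be this energy, and let $x$ be the secant area of the arc. There are three cases.

(a) Suppose $v_{i-1}\times v_i\le0$ for some $i\in\{2,3,4\}$. Replacing these two segments by their sum neither raises the energy nor lowers the area. Apply (3.4).

(b) Suppose $v_0\times v_1\le0$; the case $v_4\times v_0\le0$ is symmetric. The quadrilateral $Q$ with sides $v_0+v_1,v_2,v_3,v_4$ has at least the signed area of $\Pi$. Its first side has length $\ell'$, with $|\ell'-\ell_0|\le\ell_1$.

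If $\ell'\ge\ell_0$, insert into the arc a segment of length $\ell'-\ell_0$ in the direction of $v_0$, at a point maximizing $z\cdot\nu_0$. The secant area does not decrease, and the energy grows by at most $(2-\Lambda)\ell_1\le\ell_1$. Move the new arc, with its direction $e$, rigidly onto the first side of $Q$.

If $\ell'<\ell_0$, lengthen the first two sides of $Q$ by $\ell_0-\ell'$ each, and take the cyclic quadrilateral with the new side lengths. Brahmagupta's formula gives its area. The same formula with the old lengths bounds the signed area of $Q$ from above, and none of its four factors has decreased. Place the original arc on the first side.

Either construction gives a figure of type $(3,1)$ with no more energy and no less area. Apply (3.4).

(c) Otherwise $\Pi$ turns left at every vertex but is not simple. Two nonadjacent sides meet, and split $\Pi$ into a triangle and a quadrilateral. These contain portions $\lambda$ and $1-\lambda$ of the side $v_0$, with $0\le\lambda\le1$. Replace each nonzero portion by a correspondingly scaled copy of the arc.

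We obtain two figures covered by (3.4). Their areas add up to $A-2\lambda(1-\lambda)x$. Their energies add up to $E_0$ and, by the triangle inequality, are at least $\lambda(g+\ell_0)$ and $(1-\lambda)(g+\ell_0)$. Also $(g+\ell_0)^2\ge14x$, by (3.4) for type $(1,1)$. Hence
$$E_0^2\ge14\big(A-2\lambda(1-\lambda)x\big)+2\lambda(1-\lambda)(g+\ell_0)^2\ge14A.$$

*Step two: the position of $e$.* We may now assume that $\Pi$ is convex and positively oriented. Let $\Sigma$ be the closed arc of directions running counterclockwise from $\nu_4$ to $\nu_1$. It contains $\nu_0$, but not $\nu_2$ or $\nu_3$.

If $e\notin\Sigma$, a shortest path of directions from $\nu_0$ to $e$ passes through some $e'\in\{\nu_1,\nu_4\}$. Replacing $e$ by $e'$ does not raise the energy. Since $K_{e'}\subset\{z\cdot e'\le1\}$, one half-plane in the proof of Lemma 3.1 is then redundant. The bound for type $(3,1)$ applies, and $E_0^2\ge14A$.

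So assume $e\in\Sigma$. Let $\pi/2+\vartheta_1$ and $\pi/2+\vartheta_4$ be the angles from $e$ to $\nu_1$ and $\nu_4$, measured within $\Sigma$. Then $\vartheta_i\ge\angle(\nu_i,e)-\pi/2$. By (3.1), it suffices to show that
$$W=K_e\cap\bigcap_{i=1}^4\{z\cdot\nu_i\le1\}\quad\text{satisfies}\quad |W|\ge p^2+f.$$

*Step three: the area of $W$.* Fix $R^2=4/3$ and measure polar angles from $e$. For $-\pi/2\le\vartheta\le3\pi/2$, let $\nu(\vartheta)$ be the unit vector at angle $\pi/2+\vartheta$, and define
$$Z(\vartheta)=\big\{z\in K_e\setminus B_R:\ 0\le\arg z\le\tfrac\pi2+\vartheta,\ z\cdot\nu(\vartheta)\le1\big\},\qquad \tau(\vartheta)=|Z(\vartheta)|.$$

If $z\in Z(\vartheta)$ and a unit vector $\nu'$ has angle in $[\pi/2+\vartheta,2\pi]$, then
$$z\cdot\nu'\le\max\{z\cdot e,\ z\cdot\nu(\vartheta)\}\le1.$$
It follows that $\tau$ is nondecreasing. It also follows that $W\setminus B_R$ contains $Z(\vartheta_1)$ and the mirror image of $Z(\vartheta_4)$, which do not overlap. Therefore
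$$|W|\ge T_R(4,1)+\tau(\vartheta_1)+\tau(\vartheta_4). \tag{5.2}$$

For the capped pentagon, $\vartheta_1=\vartheta_4=0$ and (5.2) is an equality. Indeed, its four caps occupy the angles in $[\pi/3,5\pi/3]$, while the lune has $\beta<0.87<\pi/3$. Hence $p^2=T_R(4,1)+2\tau(0)$, and by (3.3),
$$\tau(0)=\tfrac12\operatorname{lune}(R)-\operatorname{cap}(R)<0.006.$$
It remains to prove
$$\tau(\vartheta)-\tau(0)\ge\mu\bar\vartheta+\frac{\bar\vartheta^2}{100}, \tag{5.3}$$
where $\bar\vartheta$ is the truncation of $\vartheta$ to $[-0.09,0.09]$.

For $|\vartheta|\le0.09$, the set $Z(\vartheta)$ is a curvilinear triangle with one side on the line $z\cdot\nu(\vartheta)=1$. The ends of this side lie at distances $1/\sqrt3$ and
$$y(\vartheta)=\sqrt{4-(1-\Lambda\sin\vartheta)^2}-\Lambda\cos\vartheta$$
from the point $\nu(\vartheta)$. As $\vartheta$ varies, the normal speed of this line at a point equals the distance of that point from $\nu(\vartheta)$. So
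$$\tau'=\tfrac12\big(y^2-\tfrac13\big),\qquad \tau'(0)=\mu.$$
On this interval $y>0.6$ and $y'>0.4$, so $\tau''=yy'>0.2$. This proves (5.3) for $|\vartheta|\le0.09$.

For $\vartheta>0.09$, use monotonicity. For $\vartheta<-0.09$, use
$$\tau(\vartheta)-\tau(0)>-0.006>-0.09\mu+\frac{0.09^2}{100}.$$

*Step four: equality.* If equality holds and $\theta_1=\theta_4=0$, we are in the situation of step three, with $\vartheta_i\ge0$ and $|W|=p^2$. By (5.2) and (5.3), $\vartheta_1=\vartheta_4=0$ and the four caps do not overlap. Their normals are therefore spaced by $\pi/3$, and $W$ is the capped pentagon facing $e$.

Uniqueness in the Wulff inequality identifies the enclosed domain. On its straight sides $2-\Lambda\nu\cdot e>1=h_W(\nu)$, so the arc is exactly the cap. ∎

**Proof of Theorem 1.8.** We must show that $u\ge2p+t(C)$. Recall that $m\le n/3$ and $s\le2m$. If $n\le8$, then $C$ has no holes and $m\le2$. If $n\le7$, then $s\le2$, because in type $(3,2)$ one inner edge joins the two outer edges.

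*Case $n\ge9$.* By (4.2), $u-2p\ge-0.178-0.016m$. This exceeds $t(C)$, since
$$a_1(n-6)>0.178+(0.016+2\varepsilon)\frac n3\qquad\text{for }n\ge9.$$

*Cases $n=5,7,8$.* Apply Lemmas 3.1 and 5.1 with the following data. In each row $4T_R\ge(2p+\delta)^2$, and the last two columns give strict inequality.

| Cell | $R^2$ | $T_R\ge$ | $\delta$ | $\delta-\delta^2/3>$ | $t(C)\le$ |
|---|---|---|---|---|---|
| type $(5,0)$ | $3/2$ | $3.63178$ | $0.089$ | $0.0863$ | $0.086$ |
| type $(3,1)$ | $3/2$ | $3.655$ | $0.1$ | $0.096$ | $0.0926$ |
| $n=7$ | $13/10$ | $3.3225$ | $-0.077$ | $-0.0790$ | $-0.0794$ |
| $n=8$ | $13/10$ | $3.218$ | $-0.14$ | $-0.147$ | $-0.1588$ |

*Case $n\le4$.* Lemma 3.1 with $R^2=2$ gives $E_0^2\ge c^2(1-X)$, where $c=4$ for $n=4$ and $c=4.27$ for $n\le3$. The corresponding values of $2p+t(C)$ are below $3.902$ and $4.067$. Each of the following bounds exceeds them.

- If $X\le0$, Lemma 4.1 and $c\ge2p$ give $E\ge c-pX$, so $u\ge c$.
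- If $0\le X\le0.3$, concavity gives $u\ge c\sqrt{1-X}+pX\ge\min\{c,\ 0.8366c+0.558\}$.
- If $X\ge0.3$, then (4.2) gives $u\ge4.068$.

*Types $(6,0)$ and $(2,2)$.* Here $t(C)=0$. The inequality follows from (3.3) and Lemmas 3.1 and 5.1, with $\delta=0$.

In the equality case, $C$ has unit area and straight inner edges, and the caps and lunes in Lemma 3.1 do not overlap. Their angular widths add up to $2\pi$, so $W$ is a regular hexagon or the barrel. By uniqueness in the Wulff inequality, $C$ is a translate of $W/p$, with the stated edges. A hexagon is determined here only up to rotation, and "model cell" is to be read in this sense in Theorem 1.8. In the proof of Theorem 1.3, its orientation is fixed by the edge it shares with the row above.

*Type $(4,1)$.* Apply Lemma 5.2, and then Lemma 5.1 with $\delta=2\sqrt{p^2+f}-2p$. Put $\Theta=\theta_1^2+\theta_4^2$. We have $f=p\delta+\delta^2/4$ and $\delta^2\le f^2\le\Theta/100$. Hence
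$$u-2p\ge\frac fp-\frac{\delta^2}2\ge\frac\mu p(\theta_1+\theta_4)+\Big(\frac1p-\frac12\Big)\frac\Theta{100}\ge t(C).$$
Equality forces $\Theta=0$, unit area and straight inner edges. Lemma 5.2 then shows that $C$ is a model pentagon. ∎
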